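# BROYDEN'S METHOD IN HILBERT SPACE WITH A COMPACT INITIAL ERROR: A PROOF BY REFLECTIONS

Claude

*Autonomous unpublished manuscript*

Sachs proved that Broyden's method in Hilbert space converges locally and superlinearly to a regular root of a map with Lipschitz-continuous derivative, provided the error in the initial approximation of the derivative is Hilbert–Schmidt and small in operator norm. We give a short, self-contained proof. Each update is represented by a reflection that exchanges two vectors. The errors in the step directions are therefore the images of an orthonormal sequence under one fixed operator. The proof applies unchanged when the initial error is only compact.

*Key words:* Broyden's method, superlinear convergence, compact operators, unitary dilation.

## 1. Introduction

This paper concerns the speed of Broyden's method [1] for an equation $Fx=0$, where $F$ acts between real Hilbert spaces $X$ and $Y$, not necessarily separable. We write $B(X,Y)$ for the bounded linear operators and make the following assumption.

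**(A)** $F$ has a Lipschitz-continuous Fréchet derivative on an open ball $V$ centered at a root $\hat x$, and $A=F'_{\hat x}$ is onto and bounded below, so that $A^{-1}\in B(Y,X)$.

Starting from $x_1\in V$ and $B_1\in B(X,Y)$, the method computes

$$p_i=-B_i^{-1}Fx_i,\qquad x_{i+1}=x_i+p_i,\qquad B_{i+1}=B_i+\frac{\langle p_i,\cdot\,\rangle}{\|p_i\|^2}\,Fx_{i+1}. \tag{1.1}$$

It stops if $Fx_i=0$. An infinite sequence of iterates converges superlinearly if

$$\lim_{i\to\infty}\frac{\|x_{i+1}-\hat x\|}{\|x_i-\hat x\|}=0. \tag{1.2}$$

Suppose that (A) holds and that $\|x_1-\hat x\|$ and $\|B_1-A\|$ are small. Linear convergence then goes back to Dennis [3]. Broyden, Dennis and Moré [2] obtained (1.2) in finite dimensions. The main theorem of Sachs [9, Theorem 3.5] gives (1.2) in Hilbert space when $B_1-A$ is also a Hilbert–Schmidt operator. Griewank [5] showed that compactness of $B_1-A$ suffices, and Kelley and Sachs [6] gave another proof in the compact case.

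The difficulty lies in verifying the condition of Dennis and Moré [4],

$$(B_i-A)e_i\to0,\qquad\text{where } e_i=p_i/\|p_i\|. \tag{1.3}$$

The classical argument computes how the Hilbert–Schmidt norm of $B_i-A$ changes in one step and sums these changes. It is used in [2] and, through traces, in [9]; see [8] for a recent quantitative version in finite dimensions. Griewank works with the singular values of the errors. Kelley and Sachs first obtain weak convergence by a summation argument, and then pass to norm convergence through the collective compactness of the family of errors.

We replace these arguments by the observation that

$$A^{-1}(B_i-A)e_i=Tw_i, \tag{1.4}$$

where the $w_i$ are orthonormal and $T$ does not depend on $i$. To verify (1.4) one only follows vectors through a sequence of exchanges, and no estimate is involved. The operator $T$ is compact when $B_1-A$ is, and (1.3) follows at once. The proof thus needs no traces, adjoints, singular values, telescoping sums or collective compactness. The convergence results themselves are known. Our contribution is the representation (1.4) and the resulting proof, which we have not seen elsewhere. Related constructions in operator theory are credited in Remark 3.4.

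Section 2 proves linear convergence, so that no result on Broyden's method has to be quoted. Section 3 proves the main theorem. Section 4, which is not needed for that proof, derives some other known results in the same way.

## 2. Linear rate of convergence

Replace $F$, $x_i$ and $B_i$ by $A^{-1}F(\hat x+\cdot\,)$, $x_i-\hat x$ and $A^{-1}B_i$. This preserves (A) and (1.1). It multiplies the initial error $B_1-A$ by the fixed isomorphism $A^{-1}$, which preserves compactness and changes the norm by a bounded factor. In the convergence proofs we may therefore assume

$$Y=X,\qquad \hat x=0,\qquad A=I.$$

Write $Fx=x+Gx$ and $B_i=I+D_i$. Then $G0=0$ and $\|G'_x\|\le\nu\|x\|$ on $V$ for some $\nu>0$. The mean value inequality gives

$$\|Gx-Gz\|\le\nu\max\{\|x\|,\|z\|\}\,\|x-z\|\qquad(x,z\in V). \tag{2.1}$$

In this notation (1.1) yields

$$x_{i+1}=-Gx_i-D_ip_i, \tag{2.2}$$

$$D_{i+1}=D_i\ \text{ on } e_i^\perp,\qquad D_{i+1}p_i=Gx_{i+1}-Gx_i. \tag{2.3}$$

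The following proof is the usual bounded deterioration argument [2, 3].

**Theorem 2.1.** *Assume* (A) *and let $\kappa\in(0,1)$. There is $\varepsilon>0$ such that, if*

$$\|x_1-\hat x\|\le\varepsilon\quad\text{and}\quad\|B_1-A\|\le\varepsilon, \tag{2.4}$$

*then the iteration* (1.1) *is well defined, stays in $V$, can stop only at $\hat x$, and satisfies*

$$\|x_{i+1}-\hat x\|\le\kappa\|x_i-\hat x\|\quad\text{at every step}. \tag{2.5}$$

**Proof.** Put

$$\delta=\frac{\kappa}{1+\kappa},\qquad m_i=\|D_i\|+\frac{\nu\|x_i\|}{1-\kappa},$$

and choose $\varepsilon$ so that (2.4) implies $x_1\in V$ and $m_1\le\delta$.

Suppose that $x_i\in V$ and $m_i\le\delta$. Since $\|D_i\|<1$, the operator $B_i$ is invertible. By (2.1) and (2.2),

$$\|x_{i+1}\|\le\nu\|x_i\|^2+\|D_i\|\bigl(\|x_i\|+\|x_{i+1}\|\bigr)\le\delta\|x_i\|+\delta\|x_{i+1}\|.$$

This gives (2.5), and hence $x_{i+1}\in V$. If $Fx_i=0$, then $x_{i+1}=x_i$, so (2.5) forces $x_i=0$. Otherwise (2.1), (2.3) and (2.5) give

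$$\|D_{i+1}e_i\|\le\nu\|x_i\|. \tag{2.6}$$

Since $D_{i+1}=D_i$ on $e_i^\perp$, it follows that $\|D_{i+1}\|\le\|D_i\|+\nu\|x_i\|$. By (2.5), the second term of $m_i$ decreases by at least $\nu\|x_i\|$. Thus $m_{i+1}\le m_i\le\delta$, which completes the induction. ∎

## 3. Superlinear rate of convergence

The compact operators between Hilbert spaces are the norm limits of bounded operators of finite rank. We recall two elementary facts, with their reasons.

(a) *Hilbert–Schmidt operators are compact.* Let $\sum_\alpha\|Da_\alpha\|^2<\infty$ for an orthonormal basis $\{a_\alpha\}$. For a finite set $J$, let $P_J$ be the orthogonal projection onto the span of $\{a_\alpha:\alpha\in J\}$. The Cauchy–Schwarz inequality gives $\|D-DP_J\|^2\le\sum_{\alpha\notin J}\|Da_\alpha\|^2$, which can be made arbitrarily small.

(b) *If $T$ is compact and $\{w_i\}$ is orthonormal, then $\|Tw_i\|\to0$.* For $T$ of rank one this follows from Bessel's inequality. The property passes to finite sums and to norm limits.

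By (2.3), an update discards the value of $D_i$ at $e_i$ and puts a new value in its place. We store all the new values in extra coordinates, so that the update becomes an exchange of two directions.

**Lemma 3.1.** *Let $D_i\in B(X,X)$ and unit vectors $e_i\in X$, $i\ge1$, satisfy*

$$D_{i+1}=D_i\ \text{ on } e_i^\perp,\qquad \sum_i\|D_{i+1}e_i\|<\infty.$$

*Define $T:X\oplus\ell^2\to X$ by*

$$T(x,t)=D_1x+\sum_i t_i\,D_{i+1}e_i. \tag{3.1}$$

*Then there is an orthonormal sequence $\{w_i\}$ in $X\oplus\ell^2$ with $D_ie_i=Tw_i$ for all $i$.*

**Proof.** Regard $X$ and $\ell^2$ as orthogonal subspaces of $X\oplus\ell^2$, and let $\{f_i\}$ be the standard basis of $\ell^2$. Let $R_i$ be the reflection that exchanges $e_i$ and $f_i$ and fixes every vector orthogonal to both. Put

$$U_1=I,\qquad U_{i+1}=U_iR_i,\qquad w_i=U_ie_i.$$

Among these reflections only $R_i$ moves $f_i$. Hence

$$U_if_i=f_i,\qquad U_nf_i=w_i\quad(n>i).$$

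Since each $U_n$ is unitary, the $w_i$ are orthonormal.

It now suffices to show that $TU_i=D_i$ on $X$. For $i=1$ this is the definition of $T$. If it holds for $i$, then

$$
\begin{aligned}
TU_{i+1}v&=TU_iv=D_iv=D_{i+1}v\qquad(v\in X,\ v\perp e_i),\\
TU_{i+1}e_i&=TU_if_i=Tf_i=D_{i+1}e_i,
\end{aligned}
$$

so it holds for $i+1$. ∎

**Theorem 3.2.** *Assume* (A), *and let $B_1-A$ be Hilbert–Schmidt or, more generally, compact. Then every infinite sequence of iterates* (1.1) *in $V$ that satisfies* (2.5) *for some $\kappa\in(0,1)$ converges superlinearly.*

*In particular, if* (2.4) *holds with the $\varepsilon$ of Theorem 2.1, then the iteration is well defined, and it either reaches $\hat x$ in finitely many steps or converges to $\hat x$ superlinearly.*

**Proof.** As in Section 2, (2.5) implies (2.6), so $\|D_{i+1}e_i\|\le\nu\kappa^{i-1}\|x_1\|$ and Lemma 3.1 applies. The operator $T$ in (3.1) is compact, being the sum of a compact operator and a norm-convergent series of operators of rank at most one. By the lemma, (2.2) reads

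$$x_{i+1}=-Gx_i-\|p_i\|\,Tw_i. \tag{3.2}$$

Since $\|p_i\|\le2\|x_i\|$, we conclude from (2.1) and (b) that

$$\frac{\|x_{i+1}\|}{\|x_i\|}\le\nu\|x_i\|+2\|Tw_i\|\longrightarrow0.$$

The last assertion follows from Theorem 2.1. ∎

**Remark 3.3.** Theorem 3.2 contains [9, Theorem 3.5] at full strength. The initial error has to be small only in operator norm, and $\varepsilon$ does not depend on its Hilbert–Schmidt norm. The square summability obtained in the course of the proof in [9] is also retained. If $D_1$ is Hilbert–Schmidt, then so is $T$, and extending $\{w_i\}$ to an orthonormal basis gives

$$\sum_i\|D_ie_i\|^2=\sum_i\|Tw_i\|^2\le\|T\|_{HS}^2=\|D_1\|_{HS}^2+\sum_i\|D_{i+1}e_i\|^2<\infty.$$

**Remark 3.4.** Making contractions unitary by adding fresh coordinates at each step is a standard device of dilation theory [10, Chapter I]. Here $R_i$ dilates the orthogonal projection $Q_i$ of $X$ onto $e_i^\perp$. The component of $w_i$ in $X$ is $Q_1\cdots Q_{i-1}e_i$. These components form the auxiliary sequence that Kwapień and Mycielski [7] introduced for the Kaczmarz algorithm, which is known to satisfy Bessel's inequality; see also [11]. No result from these works is used above.

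## 4. Applications

Formula (3.2) does not require compactness. It therefore also gives the weak superlinear rate of [9, Theorem 3.1] and a bound by the essential norm, of the kind due to Griewank [5].

**Theorem 4.1.** *Assume* (A), *and let $\{x_i\}$ be an infinite sequence of iterates* (1.1) *in $V$ that satisfies* (2.5) *for some $\kappa\in(0,1)$. Then*

$$\lim_{i\to\infty}\frac{\langle h,x_{i+1}-\hat x\rangle}{\|x_i-\hat x\|}=0\qquad\text{for all } h\in X.$$

*If the distance $\sigma$ in operator norm from $A^{-1}B_1-I$ to the compact operators is less than $1$, then also*

$$\limsup_{i\to\infty}\frac{\|x_{i+1}-\hat x\|}{\|x_i-\hat x\|}\le\frac{\sigma}{1-\sigma}.$$

**Proof.** The functional $\langle h,T\,\cdot\,\rangle$ is bounded, so $\langle h,Tw_i\rangle\to0$ by Bessel's inequality. The first assertion now follows from (3.2), (2.1) and $\|p_i\|\le2\|x_i\|$.

Replacing $D_1$ in (3.1) by a compact operator $C$ produces a compact operator at distance $\|D_1-C\|$ from $T$. Hence (b) gives $\limsup\|Tw_i\|\le\sigma$. For $q_i=\|x_{i+1}\|/\|x_i\|$, formula (3.2) yields

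$$q_i\le\nu\|x_i\|+(1+q_i)\|Tw_i\|.$$

Thus the finite number $q=\limsup q_i$ satisfies $q\le(1+q)\sigma$, which is the second assertion. ∎

Finally we consider equations of the second kind, such as the nonlinear integral equations treated under a Hilbert–Schmidt hypothesis in [9, Section 4].

**Corollary 4.2.** *Let $H:X\to X$ and $g\in X$, and let $\hat x$ solve $x-Hx=g$. Suppose that near $\hat x$ the Fréchet derivative $H'_x$ exists, is compact, and is Lipschitz continuous in $x$. Suppose also that $1$ is not an eigenvalue of $H'_{\hat x}$. If $x_1$ is close enough to $\hat x$ and $B_1=I-H'_{x_1}$, then Broyden's method for $Fx=x-Hx-g$ either reaches $\hat x$ in finitely many steps or converges to it superlinearly.*

**Proof.** By the Fredholm alternative, an injective compact perturbation of the identity has a bounded inverse. So (A) holds with $A=I-H'_{\hat x}$. The initial error $B_1-A=H'_{\hat x}-H'_{x_1}$ is compact and has norm $O(\|x_1-\hat x\|)$. Theorem 3.2 applies. ∎

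## References

[1] C.G. Broyden, "A class of methods for solving nonlinear simultaneous equations", *Mathematics of Computation* 19 (1965) 577–593.

[2] C.G. Broyden, J.E. Dennis, Jr. and J.J. Moré, "On the local and superlinear convergence of quasi-Newton methods", *Journal of the Institute of Mathematics and its Applications* 12 (1973) 223–245.

[3] J.E. Dennis, Jr., "Toward a unified convergence theory for Newton-like methods", in: L.B. Rall, ed., *Nonlinear functional analysis and applications* (Academic Press, New York, 1971) pp. 425–472.

[4] J.E. Dennis, Jr. and J.J. Moré, "A characterization of superlinear convergence and its application to quasi-Newton methods", *Mathematics of Computation* 28 (1974) 549–560.

[5] A. Griewank, "The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces", *SIAM Journal on Numerical Analysis* 24 (1987) 684–705.

[6] C.T. Kelley and E.W. Sachs, "A new proof of superlinear convergence for Broyden's method in Hilbert space", *SIAM Journal on Optimization* 1 (1991) 146–150.

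[7] S. Kwapień and J. Mycielski, "On the Kaczmarz algorithm of approximation in infinite-dimensional spaces", *Studia Mathematica* 148 (2001) 75–86.

[8] D. Lin, H. Ye and Z. Zhang, "Explicit superlinear convergence rates of Broyden's methods in nonlinear equations", arXiv:2109.01974 (2021).

[9] E.W. Sachs, "Broyden's method in Hilbert space", *Mathematical Programming* 35 (1986) 71–82.

[10] B. Sz.-Nagy and C. Foiaş, *Harmonic analysis of operators on Hilbert space* (North-Holland, Amsterdam, 1970).

[11] R. Szwarc, "Kaczmarz algorithm in Hilbert space and tight frames", arXiv:math/0509236 (2005).
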